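\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Mag}{\mathfrak{M}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\TS}{\mathbb{A}_{\mathrm{TS}}}
\newcommand{\Vfix}{V^{\mathrm{fix}}_T}
\newcommand{\Vresp}{V^{\mathrm{resp}}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bo}[1]{\medskip\noindent\textbf{#1}}

\title{Minimax Contextual Bandits for Every Policy Class\\
via Multiscale Probability Matching}
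\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of contextual bandits for every class of possibly randomized policies, up to logarithmic factors and a polynomial factor in the number of actions. If the table of potential outcomes is fixed in advance, the optimal expected regret is the Rademacher complexity of the class, just as if no outcome were missing. If outcomes may respond to past actions, it is a new quantity, the \emph{magnified} Rademacher complexity, which can be larger by a power of the horizon. The second quantity is also the worst-case regret of generative Thompson sampling (TS), and for any number of actions that regret is at most twice the responsive minimax value. On fixed tables, TS attains the smaller rate once its policy fitting procedure is drawn at random. The results cover both arbitrary and i.i.d.\ contexts. They settle the rates for Lipschitz policies on $[0,1]^q$, which are $T^{\max\{1/2,\,1-1/q\}}$ and $T^{q/(q+1)}$ in the two models. They also give $\sqrt T$ regret, up to logarithms, against norm-bounded softmax networks of any width.
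\end{abstract}

\section{Introduction}
Learning from complete data has a sharp theory. For every class of decision rules, the cost of competing with the best rule is its Rademacher complexity, or the sequential version of that complexity when the inputs are not i.i.d.\ \citep{rakhlin2015}. In a contextual bandit, only one outcome per decision is seen. This work asks what the missing outcomes cost for a given policy class, and which algorithms pay no more than that.

\citet{zhang2025} approach this question through a generative form of Thompson sampling (TS), which imputes the missing outcomes and acts with a policy fitted to the completed table. They bound its regret by the entropy of the fitted actions. Their work leaves open whether the algorithm is optimal and how the policy class should be chosen. Their bound also does not cover randomized policies such as softmax networks, whose sampled actions typically have entropy linear in the horizon $T$. For such classes, the optimal rate was unknown for any algorithm. For Lipschitz policies in $q$ dimensions, \citet{foster2018} prove an upper bound with exponent $\max\{\frac{q+2}{q+4},\frac{q}{q+1}\}$, while the complete-data lower bound has exponent $\max\{\frac12,1-\frac1q\}$. These differ for every $q$.

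We prove three results, each valid for every policy class. First, when the outcome table is fixed before the interaction, as in \citet{zhang2025}, \emph{missing outcomes do not change the optimal rate}. Second, when outcomes may respond to past actions, the optimal regret is the Rademacher complexity of the class after its small action probabilities are magnified and the sample size is reduced in proportion. Third, generative TS is optimal within a factor of two in the responsive model, but can be polynomially suboptimal on fixed tables. The remedy is to split the fitted policy into components of increasing resolution and run TS on one component, drawn at random.

The upper bounds use a form of chaining in which every increment is dominated by the policy's own action probabilities. This removes the forced exploration on which earlier chaining arguments lose a power of $T$. The responsive lower bound comes from showing that a task can charge any algorithm for departing from probability matching.

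\section{Problem formulation}
\bo{Bandit tasks.}
There are $K\ge2$ actions and $T\ge2$ decisions. A task is described by a random seed $\tau\sim p^*$. At time $t$ it produces a context $X_t\in\X$, side information $Z_t$, and potential outcomes $Y_t=(Y_t^{(a)})_{a\in[K]}\in[0,1]^K$. The agent sees $(X_t,Z_t)$, draws $A_t$ using its own independent randomness, and observes only its reward $Y_t^{(A_t)}$. The history $\HH_t$ is everything seen before $A_t$ is drawn.

A task is \emph{fixed} if $(X_t,Z_t,Y_t)$ is a function of $\tau$. This is the model of \citet{zhang2025}, where $Z_1$ is the prior task information and later side information can be viewed as part of the preceding outcome. A task is \emph{responsive} if $(X_t,Z_t,Y_t)$ is a function of $(\tau,A_{1:t-1})$. These are the oblivious and adaptive adversaries of online learning. We treat two regimes together. Contexts are either \emph{arbitrary}, or \emph{i.i.d.}, meaning that $X_{1:T}$ is a function of $\tau$ with i.i.d.\ entries from an unknown law. Outcomes are unrestricted in both. As usual, we assume that the suprema and selections below are measurable.

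\bo{Policy fitting.}
A policy $\pi$ maps a context $x$ to a probability vector $\pi(x)=(\pi(a\mid x))_{a\in[K]}$. Given a class $\Pi$, a fitting procedure is any map $\tau\mapsto\pi^*(\cdot\,;\tau)\in\Pi$. Generative TS, written $\TS$, samples $\hat\tau_t\sim p^*(\cdot\mid\HH_t)$ and then $A_t\sim\pi^*(X_t;\hat\tau_t)$. Its action distribution is therefore $p_t=\E[\pi^*(X_t)\mid\HH_t]$.

\bo{Regret.}
We use cumulative regret, against the fitted policy and against the whole class:
\[
\Delta^*(\Alg)=\E\sum_{t=1}^T\Big\{\ip{\pi^*(X_t)}{Y_t}-Y_t^{(A_t)}\Big\}
\;\le\;
\Delta(\Alg)=\E\sup_{\pi\in\Pi}\sum_{t=1}^T\Big\{\ip{\pi(X_t)}{Y_t}-Y_t^{(A_t)}\Big\}.
\]
Let $\Vfix$ and $\Vresp$ denote $\inf_\Alg\sup\Delta(\Alg)$, with the supremum over fixed and responsive tasks respectively. The algorithm in this infimum knows $\Pi$ and $T$ but not $p^*$.

\section{Optimal regret: General complexity measures and bounds}
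\bo{Notation.}
We regard a policy as a function on pairs $z=(x,a)$. For a class $\F$ of such functions and independent uniform signs $\epsilon_i$, let
\[
\Rad_n(\F)=\sup_{z_1,\dots,z_n}\E\sup_{f\in\F}\sum_{i=1}^n\epsilon_if(z_i).
\]
With arbitrary contexts, $z_i$ may depend on $\epsilon_{1:i-1}$, so this is the sequential Rademacher complexity, and we set $\kappa=1$. With i.i.d.\ contexts, the $z_i$ are constants, so this is the classical complexity, and we set $\kappa=\sqrt K$. Throughout, $C$ is a universal constant that may change between lines.

\subsection{Regret when the outcome table is fixed.}
\begin{theorem}[Minimax regret for fixed tasks]\label{thm:fixed}
For every policy class $\Pi$,
\[
\frac{\Rad_T(\Pi)}{C\log^2T}-1\;\le\;\Vfix\;\le\;C\kappa K\,\{1+\Rad_T(\Pi)\}\log^3(KT).
\]
The lower bound holds even for algorithms that know $p^*$ and see all of $Y_t$ after acting. When $p^*$ is known, the upper bound is also attained by generative TS with a fitting procedure that is drawn at random before the first decision.
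\end{theorem}

For a given $K$, bandit feedback and complete data thus have the same optimal regret up to logarithms. With i.i.d.\ contexts, this is the rate of supervised learning. The randomly drawn fitting procedures take values outside $\Pi$ (Section~\ref{sec:random}).

\subsection{Regret when outcomes respond to past actions.}
For $m\ge1$, define the magnified class and the \emph{magnified Rademacher complexity} by
\[
\Pi_m=\big\{(x,a)\mapsto\min\{1,m\,\pi(a\mid x)\}:\pi\in\Pi\big\},
\qquad
\Mag_T(\Pi)=\sup_{1\le m\le T}\Rad_{\lfloor T/m\rfloor}(\Pi_m).
\]
An action played with probability $1/m$ yields $T/m$ observations, each with importance weight $m$. The supremum selects the exploration rate at which the class is hardest to learn.

\begin{theorem}[Minimax regret for responsive tasks]\label{thm:resp}
For every policy class $\Pi$,
\[
\frac{\Mag_T(\Pi)}{C\log^2T}-1\;\le\;\Vresp\;\le\;C\kappa\,\{1+\Mag_{KT}(\Pi)\}\log^4(KT).
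\]
\end{theorem}

Since $\Rad_n$ is nondecreasing and subadditive in $n$, we have $\Mag_{KT}\le K(\Mag_T+1)$. The two sides therefore match for a given $K$. With arbitrary contexts, each side of Theorems~\ref{thm:fixed} and~\ref{thm:resp} is attained, up to logarithms, by some class (Appendix~\ref{app:comparison}).

\bo{Nonparametric classes.}
Let $\fat_\gamma$ be the fat-shattering dimension, in its sequential form when contexts are arbitrary (Appendix~\ref{app:notation}).

\begin{corollary}[Optimal exponents]\label{cor:rates}
Fix $K$ and $q>0$. If $\fat_\gamma(\Pi)=O(\gamma^{-q})$, then
\[
\Vfix=\widetilde O\big(T^{\max\{\frac12,\,1-\frac1q\}}\big),\qquad
\Vresp=\widetilde O\big(T^{\max\{\frac12,\,\frac q{q+1}\}}\big).
\]
For every $q$, a single class with $K=2$ attains both exponents. For integer $q$, one such class is the set of all policies with $\pi(1\mid\cdot)$ $1$-Lipschitz on $[0,1]^q$.
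\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $q\le1$ & $1\le q\le2$ & $q\ge2$\\
\midrule
Upper bound of \citet{foster2018} & $\frac{q+2}{q+4}$ & $\frac{q+2}{q+4}$ & $\frac q{q+1}$\\[2pt]
Responsive tasks (optimal) & $\frac12$ & $\frac q{q+1}$ & $\frac q{q+1}$\\[2pt]
Fixed tasks (optimal) & $\frac12$ & $\frac12$ & $1-\frac1q$\\
\bottomrule
\end{tabular}
\caption{Exponents of $T$ for classes of complexity $\gamma^{-q}$ at scale $\gamma$.}
\end{table}

\bo{Softmax policies.}
For softmax policies, the complexity of the logits is enough even in the responsive model.

\begin{corollary}[Regret bound for softmax classes]\label{cor:softmax}
Let $\mathcal G$ be a class of functions $\X\times[K]\to[-b,b]$ with $b\ge1$. Let $\Pi$ consist of the policies $\pi(a\mid x)\propto e^{g(x,a)}$ with $g\in\mathcal G$. Then
\[
\Vresp\le C\kappa\sqrt K\,\{1+\Rad_T(\mathcal G)\}\log^3(bKT).
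\]
\end{corollary}

Balls in a reproducing kernel Hilbert space with bounded kernel have $\Rad_T(\mathcal G)=O(\sqrt T)$. Fixed-depth networks with bounded inputs and $\ell_1$-bounded weights have $\Rad_T(\mathcal G)=\widetilde O(\sqrt T)$ regardless of their width \citep{rakhlin2015}. Both therefore admit $\widetilde O(\sqrt T)$ bandit regret.

\subsection{Regret when using generative Thompson sampling.}
\begin{theorem}[Worst-case regret of generative TS]\label{thm:ts}
For every policy class $\Pi$ and every $K$, with suprema over responsive tasks and fitting procedures,
\[
\frac{\Mag_T(\Pi)}{C\log^2T}-1\;\le\;\sup\Delta^*(\TS)\;\le\;2\inf_\Alg\sup\Delta^*(\Alg)\;\le\;2\Vresp .
\]
With arbitrary contexts, the first inequality holds even if the supremum is restricted to fixed tasks.
\end{theorem}

The middle inequality has no logarithms and no dependence on $K$. Any guarantee proved for any algorithm against adaptive adversaries transfers to the Bayesian regret of TS at the cost of a factor of two. On fixed tasks, however, Theorems~\ref{thm:fixed} and~\ref{thm:ts} show that fitting within $\Pi$ can be suboptimal. For Lipschitz policies on the unit square with arbitrary contexts, generative TS has worst-case regret $\widetilde\Theta(T^{2/3})$ even with the true imputation model, while $\widetilde O(\sqrt T)$ is achievable.

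\section{Constructing optimal algorithms}
\subsection{Step 1: Coding policies at several scales.}
A \emph{codebook} is a finite set $\W$ whose codewords $w$ each output, at time $t$, a vector $\hat f_t(w)\in[0,\infty)^K$ that depends only on $w$ and $X_{1:t}$. We say that $w$ \emph{encodes $f$ to accuracy $\gamma$} if
\[
\hat f_t(w,a)\le f(X_t,a)\le\hat f_t(w,a)+\gamma\qquad\text{for all }t\le T,\ a\in[K].
\]

\begin{lemma}[Causal codes]\label{lem:code}
There is a universal $c\in(0,1/2]$ with the following property. Let $\F$ be a $[0,1]$-valued class, let $f_0\in\F$, and let $\gamma\in(0,1]$ satisfy $\fat_{c\gamma}(\F)<\infty$. There is a codebook with
\[
\log|\W|\le C\kappa^2\,\fat_{c\gamma}(\F)\log^4(KT/\gamma)
\]
that encodes all $f\in\F$ to accuracy $\gamma$ with probability at least $1-(KT)^{-3}$. It encodes $f_0$ to that accuracy on every context sequence.
\end{lemma}

Differences between successive accuracies will form a \emph{chain}. A chain consists of a tolerance $\beta\ge0$ and finitely many links $\ell$. Link $\ell$ has a scale $\alpha_\ell>0$, a finite set $\W_\ell$, and vectors $g_{\ell,t}(w)\in\mathbb R^K$ that depend only on $w\in\W_\ell$ and $X_{1:t}$. A sequence $u_{1:T}$ of probability vectors is \emph{represented} by the chain if there are $w_\ell\in\W_\ell$ such that, for all $t$, $a$ and $\ell$,
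\begin{equation}\label{eq:chain}
\Big\|u_t-\sum_\ell g_{\ell,t}(w_\ell)\Big\|_1\le\beta,
\qquad
g_{\ell,t}(w_\ell,a)^2\le\alpha_\ell^2\,u_t(a).
\end{equation}
The second condition replaces forced exploration: a link can matter only at actions that the target itself plays. Both conditions survive averaging over targets.

\subsection{Step 2: Online decision-making using a chain.}
When $p^*$ is known, the chain is needed only in the analysis. The next bound extends the entropy bound of \citet{zhang2025} to several scales and retains the benefit of prior information.

\begin{proposition}[Chained entropy bound for TS]\label{prop:ts}
Consider a fixed task. Let $U_{1:T}$ be a function of $\tau$ that is represented by codewords $W_\ell=W_\ell(\tau)$. Then generative TS with $A_t\sim U_t(\hat\tau_t)$ satisfies
\[
\E\sum_{t=1}^T\big\{\ip{U_t}{Y_t}-Y_t^{(A_t)}\big\}\le\beta T+\sum_\ell\alpha_\ell\sqrt{KT\,H(W_\ell\mid Z_1)/2}.
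\]
\end{proposition}

Algorithm~\ref{alg:chain} needs no model of the task. It keeps exponential weights on each link and projects them onto the averaged form of \eqref{eq:chain}. We write $L_\ell=\log|\W_\ell|$ and $\mu[f]=\sum_w\mu(w)f(w)$.

\begin{algorithm}[h]
\caption{Multiscale probability matching}\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE A chain.
\STATE Delete each link with $L_\ell>T$, adding $\alpha_\ell\sqrt K$ to $\beta$. Replace $g_{\ell,t}(w)$ by $0$ whenever $\|g_{\ell,t}(w)\|_2>\alpha_\ell$.
\STATE Set $\eta_\ell=\alpha_\ell^{-1}\sqrt{L_\ell/(KT)}$ and $D(\mu\|\nu)=\sum_{\ell:L_\ell>0}\eta_\ell^{-1}\mathrm{KL}(\mu_\ell\|\nu_\ell)$. Let $\nu_{1,\ell}$ be uniform on $\W_\ell$.
\FOR{$t=1,\dots,T$}
\STATE Observe $X_t$. Choose distributions $\mu_{t,\ell}$ on $\W_\ell$ and $p_t$ on $[K]$ to minimize $D(\mu_t\|\nu_t)$ subject to
\[
\Big\|p_t-\sum_\ell\mu_{t,\ell}[g_{\ell,t}]\Big\|_1\le\beta,\qquad
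\mu_{t,\ell}[g_{\ell,t}(\cdot,a)^2]\le\alpha_\ell^2\,p_t(a)\quad\text{for all }\ell,a.
\]
\STATE Play $A_t\sim p_t$ and observe $Y_t^{(A_t)}$.
\STATE For each $\ell$ and $w$, let $y_a=\eta_\ell g_{\ell,t}(w,a)/p_t(a)$, with $y_a=0$ if $p_t(a)=0$, and set
\[
\xi_{\ell,t}(w)=y_{A_t}\mathbf 1\{|y_{A_t}|\le1\}\,Y_t^{(A_t)}+\sum_ap_t(a)\min\{|y_a|,y_a^2\}.
\]
\STATE Update $\nu_{t+1,\ell}(w)\propto\mu_{t,\ell}(w)\,e^{\xi_{\ell,t}(w)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Regret bound for a chain]\label{prop:chain}
Suppose the chain represents at least one sequence on every context sequence. On every responsive task, Algorithm~\ref{alg:chain} satisfies
\[
\E\sup_{u\text{ represented}}\sum_{t=1}^T\big\{\ip{u_t}{Y_t}-Y_t^{(A_t)}\big\}\le2\beta T+12\sum_\ell\alpha_\ell\sqrt{KTL_\ell}.
\]
\end{proposition}

\subsection{Step 3: Randomizing the resolution on fixed tasks.}\label{sec:random}
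Suppose $K=2$ and $\pi(1\mid x)=\delta f(x)$, where $f$ ranges over a rich binary class. One could play action $1$ at a rate of about $\delta$ throughout and learn $f$ slowly. Instead, one can compete with $f$ itself with probability $\delta$, and otherwise always play action $2$. On a fixed table, the expected regret is then $\delta$ times the regret for the binary class. A responsive task defeats this plan by detecting which branch was drawn.

To do this for a general class, let $\hat\pi_i$ encode $\pi$ to accuracy $2^{-i}$ for $i=1,\dots,I$. Suppressing $t$, define
\[
s_0=0,\qquad s_i=\max\{\hat\pi_1,\dots,\hat\pi_i\},\qquad h_i=s_i-s_{i-1},\qquad M_i=\|s_i\|_1,
\]
where the maximum is coordinatewise. Let $\omega_{ij}$ be the fraction of the interval $[M_{i-1},M_i]$ that lies in $[1-2^{1-j},1-2^{-j}]$, with $\omega_{ij}=0$ if $M_i=M_{i-1}$. Let $J$ be the largest integer with $2^{-J}\ge K2^{-I}$. The \emph{components} of $\pi$ are
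\begin{equation}\label{eq:components}
u^{(j)}=\sum_{i=1}^I2^j\omega_{ij}h_i,\qquad j=1,\dots,J.
\end{equation}
They are probability vectors, and $\sum_j2^{-j}u^{(j)}\le\pi$ coordinatewise (Appendix~\ref{app:fixed}).

The algorithm for Theorem~\ref{thm:fixed} draws $j$ once, with probability $2^{-j}$. It then competes with the $j$th components for all $T$ decisions, using Algorithm~\ref{alg:chain} or generative TS. With the remaining probability $2^{-J}$, it acts arbitrarily.

\section{Related work}
\bo{General policy classes.}
Exp4 handles finite classes \citep{auer2002}, and deterministic classes are characterized by the Littlestone dimension when $K$ is fixed \citep{daniely2013}. Chaining under partial feedback was developed by \citet{cesabianchi2017} and by \citet{foster2018}, whose work is the closest to ours. For i.i.d.\ contexts, \citet{rakhlin2016} obtain the geometric mean of $T$ and a Rademacher complexity. When outcomes are also i.i.d., \citet{bibaut2020} obtain $\widetilde O(\sqrt T)$ regret for classes with integrable entropy. The decision-estimation coefficient gives general upper and lower bounds, separated by a factor involving $\log|\Pi|$ \citep{foster2022}. Recent work attains near-optimal rates with an optimization oracle and i.i.d.\ contexts, for finite policy classes \citep{banihashem2026} and for classification with complete feedback \citep{buzaglo2026}. We are not aware of an earlier characterization that covers every randomized class.

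\bo{Thompson sampling.}
Proposition~\ref{prop:ts} applies the information-ratio argument of \citet{russo2016} to each link. Chained information bounds appear in \citet{asadi2018} and, for linear bandits, in \citet{gouverneur2024}. \citet{bubeck2015} and \citet{lattimore2019} derive adversarial guarantees from Bayesian ones, whereas Theorem~\ref{thm:ts} goes in the opposite direction. Probability matching also appears in exactly optimal strategies for small expert games \citep{gravin2016}. \citet{sellke2026} prove a different factor-of-two guarantee for TS, which counts suboptimal selections.

\bo{Techniques.}
Lemma~\ref{lem:code} is a one-sided form of known constructions. These are the experts of \citet{bendavid2009} and \citet{rakhlin2015}, and the epoch-wise covers of \citet{lazaric2012} and \citet{wu2023}. The bonus in Algorithm~\ref{alg:chain} follows the idea of Exp4.P \citep{beygelzimer2011}. Adversaries that react to exploration were used by \citet{marinov2021} in lower bounds for model selection.

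\section{Discussion}
For a given number of actions, two Rademacher complexities describe the optimal regret of every policy class. They coincide for deterministic classes and can differ when a class has rich structure in its small action probabilities. Open directions include i) an explicit formula with the correct dependence on $K$ for each individual class, ii) attaining these rates with polynomially many calls to a policy fitting oracle, and iii) characterizing high-probability regret on fixed tasks.

\bo{Limitations.}
The upper and lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:resp} can differ by a factor $\kappa K$, in addition to logarithms. The codebooks can be exponentially large, so we make no claim of computational efficiency. Theorem~\ref{thm:fixed} concerns expected regret only. Its algorithm can have large regret on an individual task, and it need not respect constraints encoded in $\Pi$. The guarantees for TS assume the true imputation model, whereas those for Algorithm~\ref{alg:chain} use no model.

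\appendix
\section{Theory}
\subsection{Notation}\label{app:notation}
\begin{itemize}
\item $\E_t$, $\Var_t$, $\Cov_t$ and the mutual information $I_t$ are computed under the conditional law given $\HH_t$. They are random variables.
\item A class $\F$ \emph{$\gamma$-shatters} $z_1,\dots,z_d$ with witnesses $r_1,\dots,r_d$ if for every $\sigma\in\{\pm1\}^d$ some $f_\sigma\in\F$ has $\sigma_i\{f_\sigma(z_i)-r_i\}\ge\gamma/2$ for all $i$. With arbitrary contexts, $z_i$ and $r_i$ may depend on $\sigma_{1:i-1}$ (a \emph{tree}). With i.i.d.\ contexts, they are constants (a \emph{set}). The largest such $d$ is $\fat_\gamma(\F)$. Put
\[
\rho_n(\F)=\sup_{\gamma>0}\gamma\sqrt{n\min\{n,\fat_\gamma(\F)\}}.
\]
\item We use two published facts about $[0,1]$-valued classes, with a universal $c_0\in(0,1]$. The constant in Lemma~\ref{lem:code} is $c=c_0/10$.
\begin{itemize}
\item[(F1)] For the set version of $\fat$, a subset of $\F$ whose members pairwise differ by more than $\gamma$ in maximum norm on $N$ given points has log-cardinality at most $C\,\fat_{c_0\gamma}(\F)\log^2(2N/\gamma)$ \citep{alon1997}.
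\item[(F2)] For $\varepsilon\in(0,1]$, we have $\Rad_n(\F)\le C\{\varepsilon n+\int_\varepsilon^1\sqrt{n\,\fat_{c_0\gamma}(\F)}\log(2n/\gamma)\,d\gamma\}$. For trees, this is the entropy integral bound of \citet{rakhlin2015}. For sets, it is Dudley's bound combined with (F1).
\end{itemize}
\end{itemize}

\subsection{Bounding code lengths by Rademacher complexity}
\subsubsection{Lemma~\ref{lem:fat}: Rademacher complexity and shattering agree.}
This comparison is standard. We include it to fix the form we need.
\begin{lemma}[Complexity comparison]\label{lem:fat}
For a $[0,1]$-valued class, (a) $\rho_n/4\le\Rad_n\le C(1+\rho_n)\log^2(2n)$, and (b) if $\gamma n>4\Rad_n$, then $\fat_\gamma\le16\Rad_n^2/(n\gamma^2)$.
\end{lemma}
\begin{proof}
Let $d=\min\{n,\fat_\gamma\}\ge1$. Repeat each shattered point $k=\lfloor n/d\rfloor\ge n/(2d)$ times. Let $S_i$ be the sum of the signs in block $i$ and let $\sigma_i$ be its sign, with ties broken arbitrarily. Evaluate the Rademacher sum at $f_\sigma$. The terms $S_ir_i$ and the unused signs contribute zero in expectation. Khintchine's inequality then gives $\Rad_n\ge\frac\gamma2\sum_i\E|S_i|\ge\frac\gamma2d\sqrt{k/2}\ge\frac\gamma4\sqrt{nd}$. This proves the left side of (a), which implies (b).

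For the right side, let $\varepsilon=(1+\rho_n)/(c_0n)$. If $\varepsilon>1$, use $\Rad_n\le n$. Otherwise, every $\gamma\ge\varepsilon$ has $\fat_{c_0\gamma}<n$, and hence $\sqrt{n\,\fat_{c_0\gamma}}\le\rho_n/(c_0\gamma)$. Now apply (F2).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
If $\fat_{c\gamma}(\F)=0$, any two members of $\F$ differ by less than $c\gamma$ everywhere. The single codeword $(f_0-c\gamma)_+$ then suffices. Assume from now on that $\fat_{c\gamma}(\F)\ge1$.

\emph{Arbitrary contexts.} Let $\delta=\gamma/2$, and process the $KT$ pairs $z=(X_t,a)$ in order. A codeword maintains a set $V$, initially $\F$. At $z$, form the cells $V_j=\{f\in V:j\delta\le f(z)<(j+1)\delta\}$. Call a nonempty cell \emph{full} if $\fat_\delta(V_j)=\fat_\delta(V)$. Two full cells $V_j,V_k$ with $k\ge j+2$ would give a deeper shattered tree, with root $z$ and witness $(j+3/2)\delta$. So all full cells lie among $V_j,V_{j+1}$, where $j$ is the least index of a full cell, or $0$ if there is none.

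A codeword is a list of at most $\fat_\delta(\F)$ corrections, each consisting of a position and an index $k$. At a corrected position it outputs $k\delta$ and replaces $V$ by $V_k$. Elsewhere it outputs $j\delta$. To encode $f$, correct to the cell of $f$ whenever $f\notin V_j\cup V_{j+1}$. Then $f$ stays in $V$ and each correction lowers $\fat_\delta(V)$, so the list is short enough. There are at most $\{1+KT(1+1/\delta)\}^{\fat_\delta(\F)}$ lists.

\emph{I.i.d.\ contexts.} Let $\delta=\gamma/10$, and let $\log N$ be the bound in (F1) for scale $\delta$ and $KT$ points. Use epochs $(s,s']$, where $s=1,2,4,\dots$ and $s'=\min\{2s,T\}$. For each epoch, choose a $\delta$-net of $\F$ in maximum norm on $X_{1:s}\times[K]$, of size at most $N$. A codeword names an element $g$ of this net and outputs $(g-5\delta)_+$ during the epoch. It may also list up to $b=\lceil2\log_2N+4\log_2(KT)\rceil$ exceptional times per epoch. At those times, and at $t=1$, it specifies all $K$ outputs on the $\delta$-grid. We add one more codeword that outputs $f_0$. Each epoch costs at most $\log N+CbK\log(T/\delta)$ nats, which gives the size bound.

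To encode $f$, choose $g$ within $\delta$ of $f$ on $X_{1:s}\times[K]$. Call $t$ exceptional if $\max_a|f-g|(X_t,a)>5\delta$. It remains to bound the number of such times, uniformly in $f$.

Condition on the unordered sample $X_{1:s'}$, whose order is then uniform. Fix a $\delta$-net of size at most $N$ on this sample, and let $f',g'$ be the approximations of $f,g$ in it. The sample positions where $\max_a|f'-g'|>3\delta$ include all exceptional times and none of the first $s$ times. A given set of at least $b$ sample points avoids the first $s\ge s'/2$ positions with probability at most $2^{-b}$. A union bound over the $N^2$ pairs and at most $KT$ epochs finishes the proof.
\end{proof}

\subsection{Regret bounds for a chain}
\subsubsection{Proof of Proposition~\ref{prop:ts}}
\begin{proof}
Given $\HH_t$, the action has law $p_t=\E_tU_t$ and is independent of $\tau$. The conditional regret at time $t$ is therefore
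\begin{equation}\label{eq:cov}
\E_t\ip{U_t-p_t}{Y_t}=\sum_a\Cov_t\big(U_t(a),Y_t^{(a)}\big)=\E_t\ip{U_t}{Y_t-\E_tY_t}.
\end{equation}
By \eqref{eq:chain}, replacing $U_t$ by $\sum_\ell g_{\ell,t}(W_\ell)$ in the last expression costs at most $\beta$. Fix a link and drop its index. Since $g_t(\cdot)$ is determined by $\HH_t$,
\begin{align*}
\E_t\ip{g_t(W)}{Y_t-\E_tY_t}
&\overset{(i)}\le\sum_a\sqrt{\E_t[g_t(W,a)^2]\;\Var_t\big(\E_t[Y_t^{(a)}\mid W]\big)}\\
&\overset{(ii)}\le\alpha\sum_a\sqrt{p_t(a)\,I_t(W;Y_t^{(a)})/2}
\;\overset{(iii)}\le\;\alpha\sqrt{K\,I_t(W;A_t,Y_t^{(A_t)})/2}.
\end{align*}
Inequality (i) is Cauchy--Schwarz. Inequality (ii) uses \eqref{eq:chain} and Pinsker's inequality. Inequality (iii) uses Cauchy--Schwarz and $I_t(W;A_t,Y_t^{(A_t)})=\sum_ap_t(a)I_t(W;Y_t^{(a)})$.

By the chain rule, $\sum_t\E\,I_t(W;A_t,Y_t^{(A_t)})\le H(W\mid Z_1)$. Summing over $t$ and applying Jensen's inequality gives the result.
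\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:chain}}
\begin{proof}
\emph{Preprocessing.} Codewords satisfying \eqref{eq:chain} have $\|g_{\ell,t}\|_2\le\alpha_\ell$, and hence $\|g_{\ell,t}\|_1\le\alpha_\ell\sqrt K$. Line 1 therefore keeps every represented sequence represented. Deleting a link adds $2\alpha_\ell\sqrt K\,T\le2\alpha_\ell\sqrt{KTL_\ell}$ to $2\beta T$. So it suffices to prove the bound for the modified chain, in which $L_\ell\le T$ and $\|g_{\ell,t}(w)\|_1\le\alpha_\ell\sqrt K$ for all $w$.

\emph{Projection.} Let $(w_\ell)$ represent $u$, and let $e$ be the list of point masses at the $w_\ell$. The constraints in line 4 define a compact convex set that contains $(e,u_t)$. Suppose $D(e\|\nu_t)<\infty$, which holds for $t=1$. By optimality of $\mu_t$, the right derivative of $s\mapsto D((1-s)\mu_t+se\,\|\,\nu_t)$ at $0$ is nonnegative. This derivative equals $D(e\|\nu_t)-D(e\|\mu_t)-D(\mu_t\|\nu_t)$, so $D(e\|\mu_t)\le D(e\|\nu_t)$.

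It follows by induction that these divergences stay finite. Since every context sequence admits a represented sequence, the algorithm is well defined. Combining this inequality with line 7 and telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{\ell:L_\ell>0}\frac1{\eta_\ell}\sum_{t=1}^T\big\{\xi_{\ell,t}(w_\ell)-\log\mu_{t,\ell}[e^{\xi_{\ell,t}}]\big\}\le\sum_{\ell:L_\ell>0}\frac{L_\ell}{\eta_\ell}.
\end{equation}

\emph{One link.} Fix a link with $L>0$, a time and a codeword, and drop their indices. Let $\E'$ average over $A\sim p$ with $\tau$ and the past held fixed. Put
\[
\bar y_a=y_a\mathbf 1\{|y_a|\le1\},\qquad
b=\sum_ap(a)\min\{|y_a|,y_a^2\},\qquad
\lambda=\sum_ap(a)y_aY^{(a)}.
\]
Then $\xi=\bar y_AY^{(A)}+b$ and $b=\E'|y_A-\bar y_A|+\E'\bar y_A^2$. Also $b\le\eta\|g\|_1\le\sqrt{L/T}\le1$. Using $e^z\le1+z+z^2$ for $z\le1$,
\[
\E'e^{\lambda-\xi}\le\exp\big\{\lambda-b-\E'[\bar y_AY^{(A)}]+\E'\bar y_A^2\big\}\le1 .
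\]
So $\exp\sum_t\{\lambda_t(w)-\xi_t(w)\}$ has mean at most one for each $w$. Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_w\sum_t\{\lambda_t(w)-\xi_t(w)\}\le L.
\end{equation}
Next, $\xi\le2$, $\E'\xi\le\lambda+2b$ and $\E'\xi^2\le2b+2b^2\le4b$. Using $e^z\le1+z+2z^2$ for $z\le2$, and then the second constraint in line 4,
\begin{equation}\label{eq:stability}
\E'\log\mu[e^\xi]-\mu[\lambda]\le10\,\mu[b]\le10\,\eta^2\sum_{a:p(a)>0}\frac{\mu[g(\cdot,a)^2]}{p(a)}\le10\,\eta^2\alpha^2K .
\end{equation}

\emph{Combining the links.} By \eqref{eq:chain} and the first constraint in line 4,
\[
\ip{u_t-p_t}{Y_t}\le2\beta+\sum_\ell\ip{g_{\ell,t}(w_\ell)-\mu_{t,\ell}[g_{\ell,t}]}{Y_t}.
\]
Links with $L_\ell=0$ contribute zero. For the others, the second constraint forces $g_{\ell,t}(w,a)=0$ whenever $p_t(a)=0$ and $w$ is in the support of $\mu_{t,\ell}$. Hence $\lambda_{\ell,t}(w)=\eta_\ell\ip{g_{\ell,t}(w)}{Y_t}$ on this support, which contains $w_\ell$. The term for link $\ell$ is thus $\eta_\ell^{-1}$ times
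\[
\{\lambda(w_\ell)-\xi(w_\ell)\}+\{\xi(w_\ell)-\log\mu[e^\xi]\}+\{\log\mu[e^\xi]-\mu[\lambda]\}.
\]
Sum over $t$ and $\ell$, take the supremum over $u$, and take expectations. The three braces are controlled by \eqref{eq:max}, \eqref{eq:telescope} and \eqref{eq:stability} respectively. Since $\E Y_t^{(A_t)}=\E\ip{p_t}{Y_t}$, the regret is at most
\[
2\beta T+\sum_{\ell:L_\ell>0}\Big\{\frac{2L_\ell}{\eta_\ell}+10\eta_\ell\alpha_\ell^2KT\Big\}=2\beta T+12\sum_\ell\alpha_\ell\sqrt{KTL_\ell}.\qedhere
\]
\end{proof}

\subsection{Worst-case regret of generative TS}
\subsubsection{Lemma~\ref{lem:transfer}: A responsive task can enforce probability matching.}
\begin{lemma}[From TS to any algorithm]\label{lem:transfer}
Suppose generative TS has regret $\Delta^*(\TS)=R$ for some responsive task and fitting procedure. Then, for every algorithm $\Alg$, there are a responsive task in the same context regime and a fitting procedure for which $\Delta^*(\Alg)\ge R/2$.
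\end{lemma}
\begin{proof}
The new task draws the original seed $\tau$, keeps the same $\pi^*$, and simulates a run of TS with actions $B_t$ and history $\HH_t$. It shows $\Alg$ the simulated context $X_t$.

Let $p=\E_t\pi^*(X_t)$. Let $q$ be the law of $\Alg$'s next action given $\Alg$'s own history, which the task can compute. Put $\theta_a=\min\{1,p(a)/q(a)\}$, with $\theta_a=1$ if $q(a)=0$. Using fresh randomness from its seed, the task draws $\zeta_a\sim\mathrm{Bernoulli}(\theta_a)$ and sets the outcomes
\[
\widetilde Y_t^{(a)}=\tfrac12\big(\zeta_aY_t^{(a)}+\mathbf 1\{q(a)<p(a)\}\big)\in[0,1].
\]
After seeing $A_t$, it sets $B_t=A_t$ if $\zeta_{A_t}=1$. Otherwise it draws $B_t$ with probabilities proportional to $(p-q)_+$. Then $B_t$ has law $\min\{p,q\}+(p-q)_+=p$.

Let $\HH_t^+$ consist of $\HH_t$ and all earlier pairs $(A_s,\zeta_{A_s})$. It determines the history of $\Alg$, because $\zeta_{A_s}Y_s^{(A_s)}=\zeta_{A_s}Y_s^{(B_s)}$. The law of $(A_t,\zeta_{A_t},B_t)$ given $(\HH_t^+,\tau)$ depends only on $\HH_t^+$. We may therefore think of $B_t\sim p$ as drawn first, and of $(A_t,\zeta_{A_t})$ as drawn afterwards from a kernel that depends only on $(\HH_t^+,B_t)$. This shows that the simulation is an exact run of TS, and that $\HH_t^+$ is independent of $\tau$ given $\HH_t$.

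Let $c_a=\Cov_t(\pi^*(a\mid X_t),Y_t^{(a)})$. As in \eqref{eq:cov}, the conditional regret of TS is $\sum_ac_a$. The conditional regret of $\Alg$ is $\frac12\sum_ad_a$, where $d_a=2\,\E[\{\pi^*(a\mid X_t)-q(a)\}\widetilde Y_t^{(a)}\mid\HH_t^+]$.
\begin{itemize}
\item If $q(a)<p(a)$, then $d_a=c_a+\{p(a)-q(a)\}(1+\E_tY_t^{(a)})\ge c_a+p(a)-q(a)$.
\item If $q(a)\ge p(a)$, then $\theta_aq(a)=p(a)$ and $\E_t[\pi^*(a\mid X_t)Y_t^{(a)}]\le q(a)$. Hence
\[
d_a=c_a-(1-\theta_a)\,\E_t[\pi^*(a\mid X_t)Y_t^{(a)}]\ge c_a+p(a)-q(a).
\]
\end{itemize}
Both $p$ and $q$ sum to one, so $\sum_ad_a\ge\sum_ac_a$. Now sum over $t$ and take expectations.
\end{proof}

\subsubsection{Lemma~\ref{lem:hard}: A hard task for TS.}
\begin{lemma}[Lower bound for TS]\label{lem:hard}
Let $1\le m\le T$. If $\Pi_m$ $\gamma$-shatters $d$ points, where $1\le d\le T/m$, then some task and fitting procedure have $\Delta^*(\TS)\ge\frac\gamma{12}\sqrt{dT/m}$. With arbitrary contexts, the task can be taken to be fixed.
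\end{lemma}
\begin{proof}
Draw $\sigma$ uniformly from $\{\pm1\}^d$, and let $\pi^*$ be a policy that realizes $\sigma$. Time $t$ uses the shattered point $z_{i_t}=(X_t,a_t)$, and $Z_t$ reveals $i_t$. For a set, the $i_t$ are i.i.d.\ uniform. For a tree, $i_t$ runs through $1,\dots,d$ in consecutive blocks of length at most $\lceil T/d\rceil$, and $Z_t$ also reveals $\sigma_{1:i_t-1}$.

Let $\pi_\pm=\E_t[\pi^*(a_t\mid X_t)\mid\sigma_{i_t}=\pm1]$. Let $r$ be the current witness and put $b=(r-\gamma/2)/m$. Since $\gamma/2\le r\le1-\gamma/2$, shattering gives
\[
0\le\pi_-\le b,\qquad \pi_+\ge b+\gamma/m,\qquad b+\gamma/m\le1/m.
\]
The function $x\mapsto(x-b)/\sqrt x$ is increasing, so
\begin{equation}\label{eq:gap}
\pi_+-\pi_-\ge\frac\gamma m,\qquad\frac{\pi_+-\pi_-}{\sqrt{\pi_+}}\ge\frac{\gamma/m}{\sqrt{b+\gamma/m}}\ge\frac\gamma{\sqrt m}.
\end{equation}
Set $\theta_t=\frac14\min\{1,\sqrt{d/(T\pi_+)}\}$. Draw $Y_t^{(a_t)}\sim\mathrm{Bernoulli}(\frac12+\theta_t\sigma_{i_t})$, and give all other actions the outcome $\frac12$. This defines the task recursively, since $\theta_t$ is determined by $\HH_t$. Each likelihood factor involves one sign, so the signs stay independent under the posterior. For a tree, $\pi_+$ then depends only on $\sigma_{1:i_t-1}$, so the task is fixed.

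Let $v_t=\Var_t(\sigma_{i_t})$. By \eqref{eq:cov}, \eqref{eq:gap} and $d\le T/m$, the conditional regret at time $t$ is
\[
\frac{v_t}2\,\theta_t(\pi_+-\pi_-)\ge\frac{v_t\gamma}8\min\Big\{\frac1m,\sqrt{\frac d{mT}}\Big\}=\frac{v_t\gamma}8\sqrt{\frac d{mT}} .
\]
It remains to show that $\E v_t\ge2/3$. Observing the binary outcome $Y=Y_t^{(a_t)}$ reduces the posterior variance of $\sigma_{i_t}$, on average, by
\[
\frac{\Cov_t(\sigma_{i_t},Y)^2}{\Var_t(Y)}\le\frac{16}3\theta_t^2\le\frac d{3T\pi_+}.
\]
TS plays $a_t$ with probability at most $\pi_+$, so the expected reduction per decision is at most $d/(3T)$. For a tree, at most $T/d$ decisions precede $t$ in its block, which gives the claim. For a set, the sum of the $d$ posterior variances always has mean at least $2d/3$, and $i_t$ is a fresh uniform index.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ts}}
\begin{proof}
Lemma~\ref{lem:hard} gives $\sup\Delta^*(\TS)\ge\rho_{\lfloor T/m\rfloor}(\Pi_m)/12$ for every $m$. Lemma~\ref{lem:fat}(a) then gives the first inequality. The second is Lemma~\ref{lem:transfer}, and the third holds because $\Delta^*\le\Delta$.
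\end{proof}

\subsection{Minimax regret for responsive tasks}
In both remaining theorems, we fix $\pi_0\in\Pi$ and build at most $(KT)^2$ codebooks from Lemma~\ref{lem:code}, each with $f_0$ derived from $\pi_0$. This ensures the hypothesis of Proposition~\ref{prop:chain}. The probability that some codebook fails to encode some policy is at most $1/T$. On that event we compare with $\pi_0$ instead, which adds at most $1$ to the expected regret.

\begin{proof}[Proof of Theorem~\ref{thm:resp}]
The lower bound follows from Theorem~\ref{thm:ts}. For the upper bound, let $B=1+\Mag_{KT}(\Pi)$. Let $I$ be the largest integer with $2^{-I}\ge16B/(cKT)$. If $I<1$, then $T\le CB$ and there is nothing to prove.

\emph{The chain.} For $0\le i<I$, write $f_i=\min\{1,2^i\pi\}\in\Pi_{2^i}$. We have $2^{-i}(f_i-\frac12)_+=\min\{\pi,2^{-i}\}-\min\{\pi,2^{-i-1}\}$, so
\[
\pi=\sum_{i=0}^{I-1}2^{-i}\big(f_i-\tfrac12\big)_++\min\{\pi,2^{-I}\}.
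\]
For $1\le j\le I-i$, let $\hat f_{ij}$ encode $f_i$ to accuracy $2^{-j}$, and let $\hat f_{i0}=0$. Link $(i,j)$ uses the product of the two relevant codebooks and outputs
\[
g_{ij}=2^{-i}\big\{(\hat f_{ij}-\tfrac12)_+-(\hat f_{i,j-1}-\tfrac12)_+\big\}.
\]
The sum over $j$ recovers the $i$th term of $\pi$ to within $2^{-I}$ at each action. We may therefore take $\beta=K(I+1)2^{-I}$, which gives $\beta T\le CBI$.

Moreover, $|g_{ij}|\le2^{1-i-j}$. Because the codes approximate from below, $g_{ij}$ vanishes unless $\pi>2^{-i-1}$. Hence $g_{ij}^2\le\alpha_{ij}^2\pi$ with $\alpha_{ij}^2=2^{3-i-2j}$. Every encoded policy is thus represented.

\emph{Code lengths.} Let $n_i=\lfloor KT/2^i\rfloor\ge KT2^{-i-1}$, so that $\Rad_{n_i}(\Pi_{2^i})\le B$. Since $i+j\le I$, we have $c2^{-j}n_i\ge8B$. Lemma~\ref{lem:fat}(b) gives
\[
\fat_{c2^{-j}}(\Pi_{2^i})\le\frac{CB^2\,2^{i+2j}}{KT}.
\]
All accuracies are at least $1/(KT)$, so Lemma~\ref{lem:code} yields $\alpha_{ij}\sqrt{KTL_{ij}}\le C\kappa B\log^2(KT)$. There are at most $I^2\le C\log^2(KT)$ links. Proposition~\ref{prop:chain} completes the proof.
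\end{proof}

\subsection{Minimax regret for fixed tasks}\label{app:fixed}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Lower bound.} Given pairs $z_t=(X_t,a_t)$ and fresh uniform signs $\epsilon_t$, set $Y_t^{(a_t)}=(1+\epsilon_t)/2$ and all other outcomes to $\frac12$. Every algorithm earns $T/2$ in expectation, so its regret is $\frac12\E\sup_\pi\sum_t\epsilon_t\pi(z_t)$. With arbitrary contexts, optimizing over trees gives $\Vfix\ge\Rad_T(\Pi)/2$.

With i.i.d.\ contexts, draw $z_t$ uniformly from a $\gamma$-shattered set of size $d\le T$. Let $S_i$ be the sum of the signs at its $i$th point. Then $\E S_i^2=T/d$ and $\E S_i^4\le4(T/d)^2$, so H\"older's inequality gives $\E|S_i|\ge\frac12\sqrt{T/d}$. The regret is at least $\frac\gamma4\sum_i\E|S_i|\ge\frac\gamma8\sqrt{dT}$. Hence $\Vfix\ge\rho_T(\Pi)/8$, and Lemma~\ref{lem:fat}(a) applies.

\emph{The components.} Let $B=1+\Rad_T(\Pi)$. Use the construction of Section~\ref{sec:random}, with $I$ the largest integer such that $2^{-I}\ge8B/(cT)$. Then $2^{-J}T\le CKB$. If $J<1$, the upper bound is trivial, so assume $J\ge1$. For an encoded policy, $0\le\pi-s_i\le2^{-i}$ at each action. Therefore
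\[
0\le h_i\le2^{1-i},\qquad 1-K2^{-i}\le M_i\le1 .
\]
For $j\le J$, the interval $[1-2^{1-j},1-2^{-j}]$ lies in $[0,M_I]$ and has length $2^{-j}$. Since $\|h_i\|_1=M_i-M_{i-1}$, each $u^{(j)}$ in \eqref{eq:components} is a probability vector. Also $\sum_j\omega_{ij}\le1$, so $\pi-\sum_{j\le J}2^{-j}u^{(j)}$ is nonnegative, with total mass $2^{-J}$. It follows that
\begin{equation}\label{eq:mixture}
\sum_t\ip{\pi(X_t)}{Y_t}\le\sum_{j=1}^J2^{-j}\sum_t\ip{u_t^{(j)}}{Y_t}+2^{-J}T.
\end{equation}

\emph{The chain for component $j$.} Take $\beta=0$ and links $g_{ij}=2^j\omega_{ij}h_i$. We have $0\le g_{ij}\le u^{(j)}$ and $g_{ij}\le2^{j+1-i}$, so \eqref{eq:chain} holds with $\alpha_{ij}^2=2^{j+1-i}$. If $\omega_{ij}>0$, then $M_{i-1}<1-2^{-j}$, which forces $2^{-j}<K2^{1-i}$. We keep only the links that satisfy this last inequality.

Link $i$ is determined by the first $i$ codewords. Since $c2^{-I}T\ge8B$, Lemmas~\ref{lem:code} and~\ref{lem:fat}(b) give
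\[
L_i\le C\kappa^2\,4^iB^2\log^4(KT)/T.
\]

\emph{Averaging over $j$.} The task is fixed, so the table is independent of the drawn index $j$. Take the supremum over $\pi$ in \eqref{eq:mixture} and apply Proposition~\ref{prop:chain} to each $j$. This gives
\begin{align*}
\Delta(\Alg)&\le1+2^{-J}T+12\sum_{i=1}^I\;\sum_{j:\,2^{-j}<K2^{1-i}}2^{-j}\,2^{(j+1-i)/2}\sqrt{KTL_i}\\
&\le CKB+C\sum_{i=1}^IK2^{-i}\sqrt{TL_i}\;\le\;C\kappa KB\log^3(KT).
\end{align*}
For generative TS, let the $j$th fitting procedure select a policy whose total reward on the table is within $1$ of the supremum, and return its $j$th component. If encoding fails, it uses $\pi_0$ instead. The same calculation then applies with Proposition~\ref{prop:ts}, because each conditional entropy is at most the corresponding $L_i$.
\end{proof}

\subsection{Regret bounds for specific policy classes}
\begin{proof}[Proof of Corollary~\ref{cor:rates}]
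For the upper bounds, we have
\[
\rho_T(\Pi)=O\Big(\sup_{\delta\le1}\min\{\delta T,\sqrt{T\delta^{2-q}}\}\Big)=O\big(T^{\max\{\frac12,1-\frac1q\}}\big).
\]
Next, $\fat_\gamma(\Pi_m)\le\fat_\delta(\Pi)$ for $\delta=\gamma/m$, and only $\gamma\le1$ matters. Since then $m\le1/\delta$,
\[
\sup_m\rho_{\lfloor T/m\rfloor}(\Pi_m)=O\Big(\sup_{\delta\le1}\min\{\delta T,\sqrt{T\delta^{1-q}}\}\Big)=O\big(T^{\max\{\frac12,\frac q{q+1}\}}\big).
\]
Now apply Lemma~\ref{lem:fat}(a) and Theorems~\ref{thm:fixed} and~\ref{thm:resp}.

For the lower bounds, suppose that for every $\delta\in(0,1]$ there are $\lfloor\delta^{-q}\rfloor$ contexts at which $\pi(1\mid x)$ can be made either $0$ or at least $\delta$, in every pattern. Then $\fat_\delta(\Pi)$ and $\fat_1(\Pi_{1/\delta})$ are both at least $\lfloor\delta^{-q}\rfloor$. By Lemma~\ref{lem:fat}(a), the choices $\delta=1$ and $\delta=T^{-1/q}$ give $\Rad_T=\Omega(T^{\max\{1/2,1-1/q\}})$. The choice $\delta=T^{-1/(q+1)}$ gives $\Mag_T=\Omega(T^{q/(q+1)})$, and $\Mag_T\ge\Rad_T$.

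The class on $\X=\{1,2,\dots\}$ with $\pi(1\mid x)\in\{0,x^{-1/q}\}$ has this property, and $\fat_\gamma\le\gamma^{-q}$. The Lipschitz class has it on a grid of spacing $\delta$. For that class, the functions witnessing a shattered tree are pairwise $\gamma$-separated in the uniform norm. The classical $O(\gamma^{-q})$ bound on the metric entropy of Lipschitz functions therefore gives $\fat_\gamma=O(\gamma^{-q})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:softmax}]
Let $B=1+\Rad_T(\mathcal G)$, and let $I$ be the largest integer with $2^{-I}\ge8B/(cT)$. The claim is trivial if $I<0$. For $0\le j\le I$, encode $g$ to accuracy $2^{-j}$ by applying Lemma~\ref{lem:code} to $(\mathcal G+b)/(2b)$. Let $\hat\pi_j$ be the softmax of the decoded logits, and let $\hat\pi_{-1}=0$.

Then $|\log(\hat\pi_j/\pi)|\le2^{-j}$, so $|\hat\pi_j-\pi|\le2^{1-j}\pi$. The links $\hat\pi_j-\hat\pi_{j-1}$ thus satisfy \eqref{eq:chain} with $\alpha_j=6\cdot2^{-j}$ and $\beta=2^{1-I}$. Lemma~\ref{lem:fat}(b) gives $L_j\le C\kappa^24^jB^2\log^4(bKT)/T$. Apply Proposition~\ref{prop:chain}, treating encoding failures as before.
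\end{proof}

\subsection{Comparison to existing regret bounds}\label{app:comparison}
\paragraph{Dependence on the number of actions.}
Take arbitrary contexts and even $K$. Let $\Pi$ contain two policies, uniform on the first and on the second half of the actions. Then $\Rad_n(\Pi_m)\le\frac12\min\{1,2m/K\}\sqrt n$, so $K\Rad_T\le\sqrt T$ and $\Mag_{KT}\le\sqrt T$. Giving the first half a common fair coin as its outcome, and the second half the outcome $\frac12$, forces regret $\Omega(\sqrt T)$. Both upper bounds are therefore attained up to logarithms when $T\ge K^2$. Both lower bounds are attained by a class of two constant actions, for which the regret is $O(\sqrt T)$ \citep{auer2002}.

\paragraph{Deterministic classes.}
Here $\Pi_m=\Pi$, so $\Mag_T=\Rad_T$. With arbitrary contexts, Theorem~\ref{thm:resp} recovers the known $\widetilde O(\sqrt{KTd})$ bound for Littlestone dimension $d$ \citep{daniely2013}. For these classes, our new contribution is the factor-of-two statement in Theorem~\ref{thm:ts}.

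\paragraph{The Natarajan dimension bound.}
The proof of Proposition 2 of \citet{zhang2025} counts labelings of a given context sequence. It therefore controls the entropy of the fitted actions conditionally on $X_{1:T}$, whereas their regret bound uses the entropy without that conditioning. Some assumption on the contexts is needed to obtain a regret bound from the Natarajan dimension. Thresholds on $[0,1]$ have dimension one, but the bisection tree gives $\Rad_T=T/2$. The proof of Theorem~\ref{thm:fixed} then yields a fixed task on which every algorithm has regret $T/4$. With i.i.d.\ contexts and fixed $K$, finite Natarajan dimension gives $\Rad_T=O(\sqrt T)$, and Theorems~\ref{thm:resp} and~\ref{thm:ts} establish the $\widetilde O(\sqrt T)$ rate for generative TS.

\end{document}
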